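\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\poly}{{\bf poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\begin{document}
\title{Exact, Polynomial Time ESCB for Combinatorial Semi Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of running ESCB for $T$ rounds on a combinatorial semi-bandit with decision set $\cX\subset\{0,1\}^d$ and independent rewards. Each round of ESCB is an instance of an NP-hard problem, so earlier polynomial time algorithms approximate it or replace it. We show that, if the rewards have bounded densities, ESCB itself can be run exactly in expected time $\poly(d,T)$ on $m$-sets, small knapsacks, paths and spanning trees, and with high probability on matchings and intersections of linear matroids. If the optimal decision is unique, the total time is $\cO(mT)+o(T)$ with high probability, where $m$ is the size of the largest decision. In contrast, with Bernoulli rewards ESCB cannot be run on paths in time $\poly(d,T)$ unless $\mathrm{NP}=\mathrm{RP}$. The positive results rest on an isolation lemma for the data that ESCB collects adaptively. The negative result steers ESCB into an instance of exact cover.
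\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner picks at each round $t=1,\dots,T$ a decision $x(t)$ from a known set $\cX\subset\{0,1\}^d$. Each item of $x(t)$ yields a random reward, which the learner observes and collects. Rewards are independent and their mean vector $\theta$ is unknown.

The reference algorithm for this problem is ESCB~\cite{combes2015}. It selects a maximizer of an index of the form $a^\top x+\sqrt{b^\top x}$, and maximizing such a function is NP-hard~\cite{atamturk2017}. Cuvelier, Combes and Gourdin~\cite{cuvelier2020} conclude that ESCB has no efficient implementation, and they design an approximate version, AESCB. However, ESCB is never handed an arbitrary pair $(a,b)$: it generates its own instances. We therefore ask whether it is hard to run ESCB \emph{on the data that ESCB collects}.

\paragraph{Contribution.}
The answer depends on the reward distributions. For rewards with bounded densities, we give the first (as far as we know) exact polynomial time implementation of ESCB for a large family of sets $\cX$. For Bernoulli rewards, we prove that running ESCB is NP-hard.

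Section~\ref{sec:model} presents the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:escb} shows that few decisions come close to maximizing the index. Section~\ref{sec:poly} turns this into an implementation, Section~\ref{sec:hard} treats Bernoulli rewards, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Combinatorial Semi-Bandits}\label{sec:model}

\subsection{Model}
We identify a decision with the set of its items, and write $[d]=\{1,\dots,d\}$ and $m=\max_{x\in\cX}\indic^\top x$. Every item belongs to some decision. For $J\subset[d]$, the restriction $x_J\in\{0,1\}^J$ is called the \emph{pattern} of $x$ on $J$.

Let $Z_{i,k}\in[0,1]$ be the reward of item $i$ when it is selected for the $k$-th time. These variables are independent, and the law of $Z_{i,k}$ depends only on $i$ and has mean $\theta_i$. The rewards are \emph{$\phi$-smooth} if each of these laws has a density bounded by $\phi$. Necessarily $\phi\ge1$.

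Let $x^\star$ maximize $\theta^\top x$ over $\cX$, let $\Delta_x=\theta^\top(x^\star-x)$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $\sum_{t\le T}\EE(\Delta_{x(t)})$.

\subsection{Combinatorial Sets of Interest}
We use the families of~\cite{cuvelier2020}:
\begin{itemize}
\item $m$-sets, and more generally knapsack-like sets $\{x\in\{0,1\}^d:Ax\le C\}$ with nonnegative integer data, which we call \emph{small} if $\prod_\ell(C_\ell+1)$ is polynomial in $d$;
\item source-destination paths in a directed acyclic graph;
\item spanning trees;
\item bipartite matchings, matroids, and intersections of two matroids.
\end{itemize}
Unlike~\cite{cuvelier2020}, we require matroids to be \emph{linear}, that is, given by the columns of a rational matrix of polynomial size.

\subsection{Maximization Problems}
\paragraph{Linear Maximization.} Problem $(P_1)$ is to maximize $a^\top x$ over $\cX$, for $a\in\mathbb{R}^d$. By adding large positive or negative weights, one can also fix coordinates of $x$.

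\paragraph{Index Maximization.} Problem $(P_2)$ is to maximize $a^\top x+\sqrt{b^\top x}$ over $\cX$, for $a,b\ge0$.

\paragraph{Exact Budget.} Problem $(P_=)$ is to decide, for $w\in\mathbb{N}^d$ and $s\in\mathbb{N}$, whether some $x\in\cX$ has $w^\top x=s$.

\medskip
A family of sets is \emph{tractable} if $(P_1)$ can be solved in time $\poly(d)$ and $(P_=)$ in time $\poly(d,\|w\|_\infty)$. Throughout, $\poly$ denotes a polynomial that depends only on the family. Since smooth rewards are real numbers, our upper bounds count arithmetic operations, comparisons, roots and logarithms. Section~\ref{sec:poly} also gives a version for Turing machines.

\section{Related Work and Contribution}\label{sec:related}

ESCB was introduced in~\cite{combes2015}, and its regret bound $\cO(d(\ln m)^2(\ln T)/\Delta_{\min})$ comes from~\cite{degenne2016}. Problem $(P_2)$ is NP-hard for sets of fixed cardinality, paths and matchings~\cite{atamturk2017}. All the efficient algorithms we know of avoid it by changing the policy. The index is maximized approximately in~\cite{perrault2019} for matroids, and in~\cite{cuvelier2020} for all the families above. Thompson sampling~\cite{perrault2020,zhang2024} and experimental design~\cite{wagenmaker2021} need only $(P_1)$. The Graves--Lai problem is solved efficiently in~\cite{cuvelier2021}, and policies that optimize rarely are studied in~\cite{kim2025}. Some of these policies have better regret bounds than the one above, but none of these works determines the complexity of ESCB.

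Our upper bounds belong to smoothed analysis. Following the isolation lemma of~\cite{mulmuley1987}, Beier and V\"ocking~\cite{beier2006} showed that binary problems with pseudo-polynomial algorithms become easy when their coefficients are independent with bounded densities. R\"oglin and Teng~\cite{roglin2009} strengthened this to expected polynomial time. We follow their scheme of rounding the input and then examining a few near-optimal solutions. Their theorems do not apply to ESCB, whose empirical means are dependent and whose exploration bonus depends on the same samples. To handle this we use a combinatorial form of the ``independence of irrelevant options'' property, which Nie et al.~\cite{nie2018} used to study the bias of adaptively collected data. Earlier smoothed analyses of bandits, such as~\cite{kannan2018}, perturb the contexts and concern regret.

Our lower bound encodes an NP-hard problem in fractions with small prime denominators, an idea that appears in~\cite{wojtczak2018}. The new difficulty is to make ESCB produce these fractions by itself.

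\paragraph{Our Main Contribution.}
Table~\ref{table} summarizes the results. Our implementations select the same decisions as ESCB, so every guarantee for ESCB holds for them with no approximation parameter and no loss in the constants. With a unique optimal decision, the average cost of a round tends to $\cO(m)$, the cost of reading the feedback. By comparison, AESCB needs an accuracy $\delta_t\to0$ when $\Delta_{\min}$ is unknown, so its cost per round grows without bound.

\begin{table}[h]
\caption{Total time for $T$ rounds. Here $\gamma>0$ is a constant.}\label{table}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Algorithm & Rewards & Complexity\\
\midrule
ESCB by enumeration & any & $\cO(Td|\cX|)$\\
AESCB~\cite{cuvelier2020} & any & $T\,\poly(d,\delta_T^{-1})$\\
ESCB (Theorem~\ref{th:poly}) & $\phi$-smooth & $\poly(d,\phi,T)$ in expectation\\
ESCB (Theorem~\ref{th:linear}) & $\phi$-smooth, unique $x^\star$ & $\cO(mT)+T^{1-\gamma}\poly(d,\phi,\Delta_{\min}^{-1})$ with probability $0.99$\\
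ESCB on paths (Theorem~\ref{th:hard}) & Bernoulli & not $\poly(d,T)$ unless $\mathrm{NP}=\mathrm{RP}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Near-Maximizers of the ESCB Index}\label{sec:escb}

\subsection{The ESCB Algorithm}
Let $n_i(t)$ be the number of times item $i$ is selected before round $t$, and let $\hat\theta_i(t)$ be the average of $Z_{i,1},\dots,Z_{i,n_i(t)}$. Set $f(t)=\ln t+4m\ln\ln t$ for $t\ge3$, and $f(1)=f(2)=f(3)$. The index of $x$ is
\[
U_t(x)=\hat\theta(t)^\top x+\sqrt{\sigma^2(t)^\top x},\qquad \sigma_i^2(t)=\frac{f(t)}{2n_i(t)},
\]
with $U_t(x)=+\infty$ if $x$ contains an item that has never been selected.

\begin{definition}[ESCB]
At each round $t$, ESCB selects a decision $x(t)$ maximizing $U_t$ over $\cX$.
\end{definition}

In Sections~\ref{sec:escb} and~\ref{sec:poly}, ties are broken in lexicographic order. Infinite indices then occur only in the first $t_0\le d$ rounds. These rounds do not depend on the rewards, and their decisions are found with $(P_1)$ by fixing one coordinate at a time. For $t>t_0$ and $\eta\ge0$, define
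\[
\cN_t(\eta)=\Big\{x\in\cX:\ U_t(x)\ge\max_{y\in\cX}U_t(y)-\eta\Big\}.
\]

\subsection{An Isolation Lemma for ESCB}
Our first main result is that $\cN_t(\eta)$ is small for inverse polynomial $\eta$. It holds for every set $\cX$.

\begin{theorem}[Isolation along the run of ESCB]\label{th:iso}
Assume $\phi$-smooth rewards. Fix $t>t_0$, $\eta\ge0$, $J\subset[d]$ and $\cK\subset\{1,\dots,t-1\}$, and let $\kappa=\sum_{k\in\cK}k$. Let $E$ be the event that $n_i(t)\in\cK$ for all $i\in J$. Let $M$ be the number of distinct patterns on $J$ of the decisions in $\cN_t(\eta)$. Then
\[
\PP(M\ge2,\,E)\le 2d\phi\kappa\eta,\qquad
\EE(M\indic_E)\le e^{2d\phi\kappa\eta},\qquad
\EE(M^4\indic_E)\le e^{2d(d+1)^4\phi\kappa\eta}.
\]
In particular, taking $J=[d]$ and $\cK=\{1,\dots,t-1\}$,
\[
\PP(|\cN_t(\eta)|\ge2)\le d\phi t^2\eta,\qquad \EE|\cN_t(\eta)|\le e^{d\phi t^2\eta}.
\]
\end{theorem}

AESCB with parameters $(1,\delta_t)$ may select any decision whose index is within $\delta_t$ of the maximum. A union bound over $t$ gives the following.

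\begin{corollary}\label{cor:same}
Assume $\phi$-smooth rewards and let $\delta_t=\rho/(2d\phi t^4)$ with $\rho\in(0,1)$. With probability at least $1-\rho$, every version of AESCB with parameters $(1,\delta_t)$ that agrees with ESCB in the first $t_0$ rounds agrees with it in all rounds.
\end{corollary}

\subsection{Theorem~\ref{th:iso}: Sketch of Proof}
Conditioning on the vector of counts $n(t)$ destroys independence, and a union bound over its values costs a factor $t^d$. We instead fix only the counts $k_i$ of a few items $i\in I$. Once item $i$ has received its last sample $Z_{i,k_i}$, it is not selected again before round $t$. That sample therefore affects only the indices of decisions that are not selected. It follows that, on the event that these counts are attained, the whole past is determined by the \emph{other} samples.

If $\cN_t(\eta)$ is large, it realizes every pattern on many sets $I$. For such a set, each $Z_{i,k_i}$ with $i\in I$ must fall in a short interval determined by the other samples, which is unlikely. Appendix~\ref{app:iso} gives the details.

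\section{ESCB in Polynomial Time}\label{sec:poly}

Let $\cX$ be tractable. Given a round $t>t_0$ and an accuracy $\delta\in(0,1]$, we compute $x(t)$ in three steps.

\paragraph{Step 1: rounding.}
As in~\cite{cuvelier2020} we round the input, here in both terms of the index. Let $\xi=\lceil4m/\delta^2\rceil$, $a_i=\lceil\xi\hat\theta_i(t)\rceil$, $b_i=\lceil\xi\sigma_i^2(t)\rceil$ and $\tilde U(x)=a^\top x/\xi+\sqrt{b^\top x/\xi}$. Since $m/\xi+\sqrt{m/\xi}\le\delta$,
\begin{equation}\label{eq:approx}
U_t(x)\le\tilde U(x)\le U_t(x)+\delta .
\end{equation}
For a pattern $z\in\{0,1\}^J$, let $v(z)=\max\{\tilde U(x):x\in\cX,\ x_J=z\}$, with $\max\emptyset=-\infty$. To compute it, take $B=1+d+\sum_i(a_i+b_i)$ and
\[
w_i=a_i+Bb_i+B^2\indic\{i\in J,z_i=1\}+B^3\indic\{i\in J,z_i=0\}.
\]
The digits of $w^\top x$ in base $B$ give $a^\top x$ and $b^\top x$, and tell whether $x_J=z$. Solving $(P_=)$ for all $s<B^4$ thus yields $v(z)$ in time $\cO((df(t)/\delta)^c)$, where the constant $c\ge1$ depends only on the family.

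\paragraph{Step 2: pruning.}
Start from the empty pattern and fix the coordinates one at a time. At each level, extend every surviving pattern in both ways, and keep an extension $z$ if $v(z)\ge\max_{\cX}\tilde U-\delta$.

\paragraph{Step 3: exact comparison.}
Evaluate $U_t$ on the surviving decisions and return the best one.

\medskip
By~\eqref{eq:approx}, each pattern $z$ of a maximizer of $U_t$ satisfies $v(z)\ge\max U_t\ge\max\tilde U-\delta$, and so survives. The output is therefore always $x(t)$, whatever the value of $\delta$. Conversely, each surviving pattern extends to a decision of $\cN_t(2\delta)$. Step~2 thus evaluates $v$ at most $1+2d|\cN_t(2\delta)|$ times. For $\delta=1/(2d\phi t^2)$, Theorem~\ref{th:iso} gives $\EE|\cN_t(2\delta)|\le e$. This proves our second main result.

\begin{theorem}[Complexity of ESCB]\label{th:poly}
Let $\cX$ be tractable and the rewards $\phi$-smooth. With $\delta=1/(2d\phi t^2)$, Steps 1--3 return the decision of ESCB at round $t$, using at most $1+2ed$ evaluations of $v$ in expectation. Hence $T$ rounds of ESCB take expected time $\poly(d,\phi,T)$.
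\end{theorem}

The learner need not know $\phi$. It can run copies for $\phi=2^j$, $j\ge1$, in parallel with time shares proportional to $j^{-2}$, and stop when one of them finishes. This costs a factor $\cO(\ln^2(2\phi))$.

Exact real arithmetic is not essential either. By Corollary~\ref{cor:same}, it is enough to maximize the index up to an error $\rho/(2d\phi T^4)$. So a Turing machine that reads $\cO(\ln(2d\phi T/\rho))$ bits of each reward reproduces $T$ rounds of ESCB with probability $1-\rho$, in time $\poly(d,\phi,T,1/\rho)$.

The cost of a round in Theorem~\ref{th:poly} grows with $t$, because the noise in the empirical means vanishes. This growth can be removed when the optimal decision is unique.

\begin{theorem}[Amortized complexity of ESCB]\label{th:linear}
For each tractable family there are a constant $\gamma>0$ and an exact implementation of ESCB with the following property. If the rewards are $\phi$-smooth and $x^\star$ is unique, then for all $T$ and $\rho\in(0,1)$, with probability at least $1-\rho$, the first $T$ rounds take time
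\[
\cO(mT)+T^{1-\gamma}\,\poly(d,\phi,\Delta_{\min}^{-1},\rho^{-1}).
\]
The implementation does not use $\phi$, $\Delta_{\min}$, $\rho$ or $T$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Items outside $x^\star$ are sampled rarely, so their empirical means stay noisy and coarse rounding isolates their pattern. Items in $x^\star$ contribute so little to the bonus that the square root can be linearized in them. Moreover, most rounds lie in long blocks on which a single test certifies that $x^\star$ is selected.

It remains to check tractability. Problem $(P_1)$ is classical for all our families, and the algorithms for $(P_=)$ recalled below are also known.

\subsection{$m$-sets, Knapsack Sets and Paths}
\begin{claim}
The $m$-sets, the small knapsack-like sets and the source-destination paths are tractable.
\end{claim}
For knapsack-like sets, scan the items and maintain the attainable pairs $(w^\top x,Ax)$. For paths, scan the vertices in topological order and maintain the attainable weights of paths from the source.

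\subsection{Spanning Trees}
\begin{claim}
Spanning trees are tractable.
\end{claim}
By the matrix-tree theorem, the polynomial $\sum_{x\in\cX}\zeta^{w^\top x}$ is a cofactor of the Laplacian with edge weights $\zeta^{w_i}$. Its coefficients are found by interpolation~\cite{barahona1987}.

\subsection{Matchings and Matroid Intersection}
\begin{claim}
For the intersection of two linear matroids, $(P_=)$ has a randomized algorithm with running time $\poly(d,\|w\|_\infty)$. This covers linear matroids and bipartite matchings.
\end{claim}
We use the method of~\cite{camerini1992}. Let the columns of $A$ and $A'$ represent the matroids, and let $y$ and $\Omega$ be a vector and a matrix of indeterminates. Then
\[
\det\big(I_d+\mathrm{diag}(y_i\zeta^{w_i})A^\top\Omega A'\big)=\sum_{S\subset[d]}\det(A_S^\top\Omega A'_S)\prod_{i\in S}y_i\zeta^{w_i}.
\]
The term of $S$ is nonzero exactly when $S$ is independent in both matroids, and distinct terms cannot cancel. Substituting random integers for $y$ and $\Omega$ therefore tests whether $\zeta^s$ occurs.

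If the $j$-th call is repeated $\cO(\ln(2j/\rho))$ times, all calls are correct with probability $1-\rho$. Theorems~\ref{th:poly} and~\ref{th:linear} then hold for these sets, up to this failure probability and a logarithmic factor in the cost of the calls.

\section{Hardness for Bernoulli Rewards}\label{sec:hard}

Our last main result shows that smoothness cannot be dropped.

\begin{theorem}[Hardness of running ESCB]\label{th:hard}
Consider a randomized Turing machine that is given a directed acyclic graph and a horizon $T$, selects source-destination paths, observes Bernoulli rewards, and runs in time $\poly(d,T)$. Suppose that for every graph, every $T$ and every $\theta$, with probability at least $2/3$, it selects a maximizer of $U_t$ in every round $t\le T$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The machine may break ties as it likes, including among infinite indices, and may even know $\theta$. The hard graphs are series-parallel. Replacing each reward $Z$ by $(1-\nu)Z+\nu V$, with $V$ uniform on $[0,1]$, gives $\nu^{-1}$-smooth rewards. So by Theorem~\ref{th:poly} an inverse polynomial perturbation removes the hardness.

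\paragraph{Sketch of proof.}
Between long parallel subpaths the bonus dominates the rewards, and ESCB allocates its rounds in proportion to their lengths. This lets us prescribe every count $n_i(T)$ exactly. Empirical means are controlled with parallel edges of small mean: with high probability the best of them has exactly one success, so its empirical mean is $1/n_i(T)$. We arrange these fractions so that maximizing $U_T$ solves an instance of exact cover. Appendix~\ref{app:hard} gives the construction.

\section{Conclusion}\label{sec:conclusion}

The NP-hardness of index maximization does not by itself settle the complexity of ESCB. The algorithm runs in polynomial time for smooth rewards and is NP-hard to run for Bernoulli rewards. We have not optimized the degrees of our polynomials. Two questions remain open: $(i)$ Our hard instances have means that are zero or small. Does hardness persist when all Bernoulli means lie in $[1/4,3/4]$? $(ii)$ Does Theorem~\ref{th:poly} extend to matroids given by an independence oracle?

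\appendix

\section{Proof of Theorem~\ref{th:iso}}\label{app:iso}

Fix $I\subset J$ and $k=(k_i)_{i\in I}\in\cK^I$. Let $W=(Z_{i,k_i})_{i\in I}$, and let $V$ be the collection of all other rewards. The run of ESCB is a deterministic function of $(V,W)$.

\begin{lemma}\label{lem:decouple}
Fix $V$. All values of $W$ for which $n_I(t)=k$ produce the same decisions $x(1),\dots,x(t-1)$.
\end{lemma}

\noindent{\bf Proof.}
Take two such values, and suppose that the two runs agree before some round $s<t$. They then have the same counts $n(s)$. Let $F=\{i\in I:n_i(s)=k_i\}$. Neither run selects an item of $F$ at round $s$, since the count of that item would exceed $k_i$. Each run therefore selects the lexicographically first maximizer of its index over $\{x\in\cX:x_F=0\}$. No item outside $F$ has revealed an entry of $W$ before round $s$, so the two indices coincide on this set. Hence the runs agree at round $s$, and the lemma follows by induction. \hfill$\square$

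\paragraph{Probability of shattering.}
Say that $I$ is \emph{shattered} if every element of $\{0,1\}^I$ is the pattern of some decision in $\cN_t(\eta)$. Condition on $V$. By Lemma~\ref{lem:decouple}, the whole vector $n(t)$ is constant on the event $\{n_I(t)=k\}$. On this event, therefore,
\[
U_t(x)=G(x)+\sum_{i\in I}x_iW_i/k_i
\]
for a function $G$ that depends only on $V$. Let $G_0$ be the maximum of $G$ over decisions disjoint from $I$. For $i\in I$, let $G_i$ be its maximum over decisions that meet $I$ exactly in $\{i\}$. If one of these sets of decisions is empty, $I$ cannot be shattered.

If $I$ is shattered, both $G_0$ and $G_i+W_i/k_i$ lie in $[\max U_t-\eta,\max U_t]$. Hence
\[
|W_i-k_i(G_0-G_i)|\le k_i\eta\qquad\text{for all }i\in I.
\]
Given $V$, the $W_i$ are independent with densities at most $\phi$. It follows that
\[
\PP(I\text{ shattered},\,n_I(t)=k)\le\prod_{i\in I}2\phi k_i\eta .
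\]
Summing over $k\in\cK^I$,
\begin{equation}\label{eq:shatter}
\PP(I\text{ shattered},\,E)\le(2\phi\kappa\eta)^{|I|}.
\end{equation}

\paragraph{Counting patterns.}
If $M\ge2$, some singleton of $J$ is shattered, which gives the first bound. For the others we use Pajor's form of the Sauer--Shelah lemma~\cite{pajor1985}: a family of $M$ vectors in $\{0,1\}^J$ shatters at least $M$ subsets of $J$. By~\eqref{eq:shatter},
\[
\EE(M\indic_E)\le\sum_{I\subset J}(2\phi\kappa\eta)^{|I|}\le(1+2\phi\kappa\eta)^d .
\]
If the largest shattered subset of $J$ has size $r$, the same lemma gives $M\le(d+1)^r$. Thus
\[
M^4\le\sum_{I\subset J}(d+1)^{4|I|}\indic\{I\text{ shattered}\},
\]
and $\EE(M^4\indic_E)\le(1+2(d+1)^4\phi\kappa\eta)^d$. Finally, $\cK=\{1,\dots,t-1\}$ has $\kappa\le t^2/2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:linear}}\label{app:linear}

\paragraph{Number of suboptimal rounds.}
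The regret bound for ESCB in~\cite{cuvelier2020} contains an unspecified function of $m$. We need a polynomial bound, so we prove a crude one by the standard peeling argument~\cite{garivier2011}.

\begin{lemma}\label{lem:subopt}
The expected number of rounds $t\le T$ with $\Delta_{x(t)}>0$ is $\cO(dm^2f(T)/\Delta_{\min}^2)$.
\end{lemma}

\noindent{\bf Proof.}
Let $t>t_0$ exceed a large absolute constant, and let $\epsilon=1/\ln t$. Write $\bar Z_{i,k}$ for the average of $Z_{i,1},\dots,Z_{i,k}$ and set $\Gamma_i=\max_{k\le t}2k(\theta_i-\bar Z_{i,k})_+^2$. Split $[1,t]$ into at most $3\ln^2t$ intervals whose endpoints have ratio at most $1+\epsilon$. Hoeffding's maximal inequality on each interval gives $\PP(\Gamma_i>y)\le3(\ln t)^2e^{-(1-\epsilon)y}$. Integrating, $\EE e^{(1-2\epsilon)\Gamma_i}\le4\ln^3t$.

By Cauchy--Schwarz, $U_t(x^\star)<\theta^\top x^\star$ implies $\sum_{i\in x^\star}\Gamma_i>f(t)$. The $\Gamma_i$ are independent, so this has probability at most
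\[
(4\ln^3t)^me^{-(1-2\epsilon)f(t)}=\frac{e^2}{t}\big(4(\ln t)^{8\epsilon-1}\big)^m\le\frac{e^2}{t}.
\]
Also, the probability that $\bar Z_{i,k}>\theta_i+\sqrt{(\ln t)/k}$ for some $i$ and some $k\le t$ is at most $d/t$. These two events account for $\cO(df(T))$ rounds in expectation.

Outside them, a suboptimal $x(t)$ whose least sampled item has count $n$ satisfies
\[
\Delta_{\min}\le U_t(x(t))-\theta^\top x(t)\le2m\sqrt{f(T)/n}.
\]
That count increases by one, so there are at most $4dm^2f(T)/\Delta_{\min}^2$ such rounds. Since $\Delta_{\min}\le m$, this term dominates. \hfill$\square$

\paragraph{The implementation.}
Let $c$ be the constant of Step~1, and set $\beta=1/(4c)$ and $\alpha=\beta/(4c)$. Item $i$ is \emph{heavy} at round $t$ if $n_i(t)\ge t/2$, and \emph{light} otherwise. Let $h(t)$ and $J(t)$ be the sets of heavy and light items. For $t>t_0$, if $h(t)\in\cX$, any other decision without light items is a proper subset of $h(t)$ and has a strictly smaller index.

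Split time into blocks $\{j^2,\dots,(j+1)^2-1\}$. At the first round $s$ of a block we run the test below. If it passes, we select $h(s)$ throughout the block, at a cost of $\cO(m)$ per round for updating counts and sums. If it fails, then in each round $t>t_0$ of the block we run two exact solvers in parallel and stop when one finishes. The first is that of Theorem~\ref{th:poly}, for unknown $\phi$. The second is described after the test.

\paragraph{The test.}
The test passes if $s\ge9$, $s>t_0$, $h(s)\in\cX$, and
\[
U_s(h(s))>v_i+12mf(s)/\sqrt s\qquad\text{for all }i\in J(s).
\]
Here $v_i$ is the value $v$ of the pattern $x_i=1$, computed with accuracy $s^{-\beta}$.

To see that this is sound, suppose that only $h(s)$ is selected in rounds $s,\dots,t-1$, where $t-s\le2\sqrt s$. Each empirical mean moves by at most $4/\sqrt s$, and each count grows by a factor at most $1+4/\sqrt s$. Since $f(t)/t$ decreases for $t\ge9$, the value of $f$ grows by a factor at most $1+2/\sqrt s$. Each bonus was at most $mf(s)$ and is multiplied by a factor within $1\pm2/\sqrt s$. So each index moves by at most $6mf(s)/\sqrt s$. By induction, if the test passes, $h(s)$ is the unique maximizer of the index throughout the block.

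\paragraph{The second solver.}
This solver is used only if $h=h(t)\in\cX$. Write $J=J(t)$, and let $\ell$ be the largest count of a light item, with $\ell=1$ if there is none.

First run Steps 1 and 2 with accuracy $t^{-\alpha}$, fixing only the coordinates in $J$. This gives a list of at most $M_1$ patterns, where $M_1$ is the number of patterns of $\cN_t(2t^{-\alpha})$ on $J$. Let $\mathcal Y$ consist of $h$ and of all decisions whose pattern on $J$ is nonzero and in the list. Then $\mathcal Y$ contains every maximizer of $U_t$.

For $x\in\mathcal Y\setminus\{h\}$, let $u=\sum_{i\in J}\sigma_i^2(t)x_i$ and $u'=\sum_{i\notin J}\sigma_i^2(t)x_i$, and define
\[
\bar U(x)=\hat\theta(t)^\top x+\sqrt u+\frac{u'}{2\sqrt u}.
\]
Set also $\bar U(h)=U_t(h)$. Since $u\ge f(t)/(2\ell)$ and $u'\le mf(t)/t$, Taylor's formula gives
\[
0\le\bar U(x)-U_t(x)\le\frac{(u')^2}{8u^{3/2}}\le\delta':=\frac{m^2\ell^2f(t)}{t^2}.
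\]
Once $x_J$ is fixed, $\bar U$ is affine in $x$. So $\bar U$ can be maximized over $\mathcal Y$, with any coordinates fixed, by solving $(P_1)$ at most $M_1$ times.

Now run Steps 2 and 3 with $(\mathcal Y,\bar U,\delta')$ in place of $(\cX,\tilde U,\delta)$. By the argument of Section~\ref{sec:poly}, this returns $x(t)$ and keeps at most $M_2=|\cN_t(2\delta')|$ patterns at each level. The cost $C_t$ of the second solver therefore satisfies
\begin{equation}\label{eq:cost}
C_t\le\poly(d,f(t))\,t^{c\alpha}M_1M_2 .
\end{equation}

\paragraph{Cost of one round.}
Let $\cE$ be the event that at most $L$ of the first $T$ decisions differ from $x^\star$. By Lemma~\ref{lem:subopt} and Markov's inequality, $\PP(\cE)\ge1-\rho/2$ for some positive integer $L=\cO(dm^2f(T)/(\rho\Delta_{\min}^2))$. Below, $\Pi$ stands for any deterministic quantity bounded by $\poly(d,\phi,L,f(T))$.

On $\cE$, for $\max(d+1,2L+2)\le t\le T$, we have $h(t)=x^\star$ and $\ell\le L$. The counts of the items outside $x^\star$ lie in $\{1,\dots,L\}$, a set with $\kappa\le L^2$. All counts lie in $\{1,\dots,L\}\cup\{t-1-L,\dots,t-1\}$, a set with $\kappa\le3Lt$.

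Apply Theorem~\ref{th:iso} first with $J=[d]\setminus x^\star$ and $\eta=2t^{-\alpha}$, and then with $J=[d]$ and $\eta=2m^2L^2f(T)/t^2$. This gives
\[
\EE(M_1^4\indic_\cE)\le e^{\Pi t^{-\alpha}},\qquad\EE(M_2^4\indic_\cE)\le e^{\Pi/t}.
\]
Choose a perfect square $t_1=\Pi$, at least $\max(9,d+1,2L+2)$, such that for $t_1\le t\le T$ both bounds are at most $e$ and $12mf(t)/\sqrt t\le t^{-\beta}$. For these rounds, \eqref{eq:cost} and Cauchy--Schwarz give
\begin{equation}\label{eq:second}
\EE(C_t^2\indic_\cE)\le\Pi\,T^{\beta/2}.
\end{equation}

\paragraph{Number of rounds in failed blocks.}
Work on $\cE$, and consider a test that fails at a round $s\in[t_1,T]$. At most $L$ such tests have $x(s)\ne x^\star$. For the others, $x^\star$ maximizes $U_s$ and some decision with a light item has index at least $U_s(x^\star)-2s^{-\beta}$. Then $\cN_s(2s^{-\beta})$ has at least two patterns on $[d]\setminus x^\star$. By Theorem~\ref{th:iso}, this happens together with $\cE$ with probability at most $4d\phi L^2s^{-\beta}$.

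Each block has at most $3\sqrt T$ rounds. Writing $\mathcal F_t$ for the event that the block of $t$ fails its test,
\begin{equation}\label{eq:fail}
\sum_{t=t_1}^T\PP(\mathcal F_t\cap\cE)\le3\sqrt T\Big(L+4d\phi L^2\sum_{j\le\sqrt T}j^{-2\beta}\Big)\le\Pi\,T^{1-\beta}.
\end{equation}

\paragraph{Complete bound.}
By Cauchy--Schwarz, \eqref{eq:second} and~\eqref{eq:fail},
\[
\sum_{t=t_1}^T\EE(C_t\indic_{\mathcal F_t\cap\cE})\le\big(\Pi\,T^{1-\beta}\big)^{1/2}\big(\Pi\,T^{1+\beta/2}\big)^{1/2}=\Pi\,T^{1-\beta/4}.
\]
The rounds before $t_1$ cost $\Pi$ in expectation, by Theorem~\ref{th:poly}. The tests cost $\Pi\,T^{1/2+c\beta}=\Pi\,T^{3/4}$ in total. By Markov's inequality, with probability at least $1-\rho$ the event $\cE$ holds and the total time is $\cO(mT)+\Pi\,T^{1-\beta/4}/\rho$. Taking $\gamma=\beta/5$ absorbs the powers of $\ln T$. \hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

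We reduce from Exact Cover by 3-Sets, which is NP-complete~\cite{garey1979}. Given $g$ triples $S\subset[q]$, it asks whether some of them partition $[q]$. We may assume $q\le3g$.

\paragraph{Encoding by fractions.}
Let $p_1<\dots<p_q$ be the first $q$ primes above $100g$. They are polynomially bounded in $g$. Define
\[
P=\prod_{j=1}^qp_j,\qquad\pi_S=\prod_{j\in S}p_j,\qquad w_S=\sum_{j\in S}\frac1{p_j},\qquad w^\star=\sum_{j=1}^q\frac1{p_j}<1 .
\]
For a collection $\mathcal C$ of triples, $w(\mathcal C)=\sum_{S\in\mathcal C}w_S$ is a multiple of $1/P$ and is less than $1$. If $\mathcal C$ covers $j$ exactly $c_j$ times and $w(\mathcal C)=w^\star$, then multiplying by $P$ shows that $c_j\equiv1\pmod{p_j}$. Since $c_j\le g<p_j$, we have $w(\mathcal C)=w^\star$ if and only if $\mathcal C$ is an exact cover.

\paragraph{The graph.}
Set $p_0=4$ and
\[
r=p_q^3,\quad Q=10r,\quad H=rQ^2,\quad N=8rH,\quad K=5N,\quad T=N+1,\quad G=g+q+1.
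\]
A \emph{strand} is a directed path whose inner vertices have no other edges, so all its edges have the same count. Each strand is assigned a \emph{target} count. The graph is a series composition of the following gadgets. The integers $u\ge2$ and $0\le u_j\le Hp_j$ are chosen below.
\begin{itemize}
\item For each triple $S$, a gadget with three parallel branches.
\begin{itemize}
\item The \emph{lottery} branch has target $Q\pi_S$. It is a series of three bundles, one for each $j\in S$. Bundle $j$ consists of $\pi_S/p_j$ parallel strands, each with target $Qp_j$ and length $KQp_j$.
\item The \emph{plain} branch is a strand with target $H\pi_S$ and length $3KH\pi_S+\pi_Sw_S$.
\item The \emph{filler} is a strand with target $n=N-Q\pi_S-H\pi_S$ and length $3Kn$.
\end{itemize}
\item For each $j=0,\dots,q$, a gadget with two parallel branches. The \emph{offset} is a strand with target $Hp_j$ and length $3KHp_j+u_j$. The filler is a strand with target $n=N-Hp_j$ and length $3Kn$.
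\item One \emph{ballast} gadget of $8r$ parallel strands, each with target $H$ and length $u$.
\end{itemize}
In each gadget the targets of the branches sum to $N$. There are at most $3gp_q^2+2G+8r\le Q$ strands, and every target is at least $Q$.

Each filler has target at least $N/2$, hence length at least $12KrH$. The other branches of its gadget have length at most $(3K+1)rH$. So $m=m_0+u$, where $m_0\ge12KGrH$ is the total length of the fillers. In particular, $m$ does not depend on the $u_j$.

\paragraph{Choice of the remaining lengths.}
Let $F=f(T)/(8r)$, which depends on $u$ through $m$, and let
\[
\psi(u)=F-3KGH-u-w^\star .
\]
We have $1\le\ln\ln T\le r$. Hence $\psi$ is affine with slope in $[-1,-1/2]$, and $\psi(0)\ge m_0/(2r)-3KGH-1\ge3KGH-1$. We can therefore pick a polynomially bounded integer $u\ge2$ with $\psi(u)\in[q+1,q+3]$.

Next pick a multiple $\omega$ of $1/(4P)$ with $|\omega-\psi(u)|\le1/(4P)$. This requires only polynomially many bits of $\ln T$ and $\ln\ln T$. For $j\ge1$, choose $u_j\in\{0,\dots,p_j-1\}$ with $u_j\cdot4P/p_j\equiv4P\omega\pmod{p_j}$. Then $u_0=4(\omega-\sum_{j\ge1}u_j/p_j)$ is an integer in $[0,4(q+4)]$, and $\omega=\sum_{j=0}^qu_j/p_j$. With $y=3KGH+u+\omega$ we obtain
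\begin{equation}\label{eq:target}
|y+w^\star-F|\le\frac1{4P}.
\end{equation}
The graph is built in polynomial time, and $d$ and $T$ are polynomial in $g$.

\paragraph{The rewards.}
Consider a bundle of $D$ strands with target $n$, and note that $D\ge(100g)^2$. The first edge of each of its strands has mean $\mu$, a power of $1/2$ with $D^{-3/4}\le n\mu<2D^{-3/4}$. All other edges of the graph have mean $0$.

Look at the first $n$ rewards of each of these $D$ edges. The probability that none is a success is at most $e^{-D^{1/4}}\le2D^{-1/2}$. The probability that some edge has two or more successes is at most $D(n\mu)^2/2\le2D^{-1/2}$. Let $\mathcal G$ be the event that, in each of the $3g$ bundles, the largest number of successes of an edge is exactly one. Then $\PP(\mathcal G)\ge1-12g/(100g)>5/6$.

\paragraph{Controlling the counts.}
Define the \emph{load} of a path or subpath as the sum of $1/n_i(t)$ over its edges. The bonus of a path with load $B$ is $\sqrt{f(t)B/2}$.

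\begin{lemma}\label{lem:counts}
If a maximizer of $U_t$ is selected in every round $t\le N$, then at the start of round $T$ every strand has its target count.
\end{lemma}

\noindent{\bf Proof.}
Each gadget is crossed $N$ times, so it suffices to show that no strand exceeds its target. The rounds with an infinite index come first, and each explores a new strand. There are at most $Q$ of them, so no target is exceeded during them.

Consider a later round $t\le N$ at whose start no target has been exceeded. Call a strand \emph{full} if its count equals its target. Suppose that $x(t)$ uses a full strand. We find a path with a larger index.

If the strand is in the ballast, another ballast strand is not full, because $t-1<N$. Switching to it increases the load and leaves the empirical reward unchanged.

If it is in a bundle that has a strand which is not full, switching to that strand increases the load by at least $K/N=5$.

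In every other case, the branch containing the strand has reached its target. All its strands are then full, and the load of $x(t)$ in this gadget is at most $3K+1$. Since $t-1<N$, another branch is below its target. That branch can be crossed using only strands that are not full, with load at least $3K(1+1/N)=3K+15$. Again the load increases by at least $5$.

In the last two cases the empirical reward falls by at most $3$. All $8r$ ballast strands have been explored, so $t>16$ and $f(t)\ge4m$. All loads are at most $m$, so the bonus rises by at least
\[
\sqrt{2m}\cdot\frac{5}{2\sqrt m}=\frac5{\sqrt2}>3 .
\]
Each case contradicts the maximality of $x(t)$. \hfill$\square$

\paragraph{The last round.}
Assume $\mathcal G$, and assume that a maximizer of the index is selected in every round $t\le T$. By Lemma~\ref{lem:counts}, the loads and rewards at round $T$ are as follows.

In the ballast the load is $u/H$. In offset gadget $j$ all rewards are zero, so $x(T)$ takes the largest load, $3K+u_j/(Hp_j)$. In the gadget of $S$, the plain branch has reward $0$ and load $3K+w_S/H$, so it beats the filler. Every way through the lottery branch has load $3K$, and the best has empirical reward $\sum_{j\in S}1/(Qp_j)=w_S/Q$.

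The remaining choice is the collection $\mathcal C$ of triples whose plain branch is used. Write $w=w(\mathcal C)$ and $\bar w=\sum_Sw_S$. The total load is $(y+w)/H$, and $f(T)/(2H)=4F/Q^2$. So the index equals
\[
\frac{\bar w-w}{Q}+\frac2Q\sqrt{F(y+w)}=\frac1Q\Big(\bar w+y+F-\big(\sqrt{y+w}-\sqrt F\big)^2\Big).
\]
If $w=w^\star$, then~\eqref{eq:target} gives $|\sqrt{y+w}-\sqrt F|\le1/(4P\sqrt F)$. If $w\ne w^\star$, then $|y+w-F|\ge3/(4P)$. Since $y+w\le F+2<4F$, this gives $|\sqrt{y+w}-\sqrt F|>1/(4P\sqrt F)$. Hence, whenever an exact cover exists, the collection $\mathcal C$ used by $x(T)$ is one.

To decide the instance, build the graph, run the machine on simulated rewards, and accept if the plain branches of $x(T)$ form an exact cover. This never accepts a negative instance. It accepts a positive instance with probability at least $2/3-1/6=1/2$. Therefore $\mathrm{NP}=\mathrm{RP}$. \hfill$\square$

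\end{document}
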